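\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\IN}{\mathrm{IN}}
\newcommand{\MO}{\mathit{MaxOut}_Q}
\newcommand{\Ext}{\mathit{Ext}}

\title{A Short Proof of Worst-case Optimality\\ and Workload Balance for BiGJoin-S}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Ammar, McSherry, Salihoglu and Joglekar on the
distributed join algorithm BiGJoin-S. For a fixed query and large enough
batches, it gives worst-case optimal computation and communication, memory
linear in the input and batch sizes, and, with high probability, balanced
workers on any input. We give a short self-contained proof in the same model,
with unit-cost tuples and prebuilt, randomly hashed indices, after fixing
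three choices that the description of the algorithm leaves open. The proof
counts the units of work as the output of another instance of the query. It
obtains both rounds and memory from one invariant, and both index storage and
lookup traffic from one tail estimate. It also weakens the hypothesis on the
batch size.
\end{abstract}

\section{Introduction}

Finding the copies of a small pattern in a large graph is a special case of
evaluating a multiway join. On a cluster, one would like to do this with the
total work of a worst-case optimal serial algorithm, with little memory beyond
the input, and with no overloaded worker. Ammar et al.\ introduced BiGJoin-S to
meet these goals together, and their main theorem~\cite[Theorem 3.4]{amsj}
bounds its costs. This paper gives a simpler proof of that theorem.

\subsection{Joins and Worst-case Optimality}

Let $Q$ join $n$ relations over $m$ attributes. Let $\IN$ be the total size of
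the relations, and $\MO$ the largest output that relations of these sizes can
have. BiGJoin-S runs on $w$ workers, each handling $B'$ candidate tuples at a
time, so that a batch has size $B=wB'$. The theorem of~\cite{amsj} assumes
\[
B'/w\ \ge\ \max\{w,\ \log(\IN\cdot\MO)\}.
\]
With the indices in place, it asserts $O(mn\MO)$ computation and
communication, $O(mn\IN+mB)$ memory, and $O(mn\MO/B)$ rounds. It further
asserts that, with probability $1-O(1/\IN)$, every worker does $O(B')$ work in
every round and has load $O(mn\IN/w+mB')$. We read the probability bound for a
fixed query. We also round $\MO/B$ up, since otherwise a large $B$ would allow
less than one round.

\subsection{Existing Approaches}

The only proof we know is the original one~\cite[Appendix E]{amsj}. It
compares the work of BiGJoin-S with that of a second algorithm, BiGJoin, and
compares that in turn with the serial Generic Join algorithm. It then cites the
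analysis of Generic Join~\cite{nrr}, which rests on fractional edge covers and
a decomposition lemma proved by H\"older's inequality. Memory and rounds are
treated by separate arguments. The bound on lookup traffic distinguishes cases
by the number of distinct keys, uses a result of Sanders to find the worst
weights in a balls-into-bins process, and finishes with Chernoff bounds.

For serial joins a more elementary tool is known.
Veldhuizen~\cite[Section 4]{lftj} analyzes Leapfrog Triejoin by renumbering
values so that the work of the algorithm becomes the output of another
instance. His argument does not address distribution, memory or balance.

\subsection{Our Approach and Contributions}

We analyze BiGJoin-S directly, in terms of \emph{tickets}. A ticket $(p,k)$ is
the task of trying the $k$th candidate extension of a partial result $p$.
\begin{enumerate}
\item \textbf{Work.} The keys of an index that BiGJoin-S already stores form
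Veldhuizen's renumbered instance, and the tickets are its outputs. So each
attribute has at most $\MO$ tickets, by the definition of $\MO$.
\item \textbf{Rounds and memory.} The workers' queues for an attribute differ
in length by at most $w$ until that attribute is being finished. This one
invariant bounds both the number of batches and the size of the queues.
\item \textbf{Balance.} The keys that are looked up do not depend on the hash
function. One exponential moment then covers all lookups and the storage of
the indices, with no cases and no search for worst weights.
\end{enumerate}
No result about joins or load balancing is used without proof.

The description in~\cite{amsj} leaves open which tickets make up each worker's
share, which workers get the shares that are rounded up, and what to run when
no attribute has a full batch. We fix these choices in
Section~\ref{sec:choices}, and our theorem is about the algorithm so completed.
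The first choice matters: an arbitrary division into equal shares can overload
a receiver. A short lemma shows that ours does not.

Theorem~\ref{thm:main} contains all the bounds above. It replaces $w$ by
$\log(2w)$ in the hypothesis, and $mn\IN$ by $m\IN$ in the memory and load. As
a by-product, counting tickets bounds the cost of the incremental algorithm
Delta-GJ of~\cite{amsj} by $O(mn^2\MO+mn\IN)$, for insertions into initially
empty relations (Theorem~\ref{thm:delta}).

\section{Preliminaries}

\subsection{Notation}

The query is $Q=R_1\bowtie\dots\bowtie R_n$ over attributes $a_1,\dots,a_m$,
taken in any order. Each attribute occurs in some relation. The relations are
nonempty sets, so $\IN=\sum_i|R_i|\ge n$. Repeated uses of one table count as
separate relations.

We define $\MO$ as the maximum output size of $Q$ over all instances whose
$i$th relation has at most $|R_i|$ tuples for every $i$. Everything below also
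holds with any upper bound on this maximum in its place, such as the AGM
bound~\cite{agm}. Logarithms are to base $2$.

\subsection{Generic Join}
\label{sec:gj}

Let $R_i^j$ be the projection of $R_i$ onto those of its attributes that are
among $a_1,\dots,a_j$. The \emph{prefixes} of length $j$ are the tuples of
$P_j=R_1^j\bowtie\dots\bowtie R_n^j$. Thus $P_0$ contains just the empty tuple,
and $P_m$ is the output.

For a \emph{level} $j\in\{0,\dots,m-1\}$, let $I_j$ be the set of $i$ such that
$R_i$ contains $a_{j+1}$. For $i\in I_j$ and $q\in R_i^j$, define the nonempty
set
\[
\Ext^i_j(q)=\{e:(q,e)\in R_i^{j+1}\}.
\]
For $p\in P_j$, we write $\Ext^i_j(p)$ for this set at the projection $q$ of
$p$. Then $P_{j+1}$ consists of the pairs $(p,e)$ with $p\in P_j$ and
$e\in\bigcap_{i\in I_j}\Ext^i_j(p)$. Generic Join finds these pairs by testing
each element of a smallest of the sets against the others. Accordingly, the
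\emph{tickets} of level $j$ are
\[
T_j=\{(p,k):p\in P_j,\ 1\le k\le c(p)\},
\qquad c(p)=\min_{i\in I_j}|\Ext^i_j(p)|.
\]
Let $i(p)$ be the least $i$ attaining the minimum. Ticket $(p,k)$ tests the
$k$th element of $\Ext^{i(p)}_j(p)$, in a fixed order of the values. Every
member of $P_{j+1}$ is found by exactly one ticket.

\subsection{Massively Parallel Computation Model}
\label{sec:model}

We use the cost model of~\cite{amsj}. There are $w$ workers, which compute and
exchange messages in synchronous rounds. A tuple or prefix has unit size, and a
dictionary operation takes unit time. Outputs leave the cluster once found.
Cumulative costs add up the work actually done by the workers. The \emph{load}
of a worker counts what it stores as well as what it receives in a round.

A hash function $h$ gives every possible key an independent, uniformly random
\emph{home} worker. As in~\cite{amsj}, the indices are built beforehand. They
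count towards memory and load, but their construction is not part of the join.

\section{Algorithms}

Sections~\ref{sec:indices} and~\ref{sec:primitive} recall BiGJoin-S
from~\cite[Section 3.4]{amsj}, and Section~\ref{sec:choices} completes its
description.

\subsection{Extension Indices}
\label{sec:indices}

For each level $j$ and each $i\in I_j$ there are three indices.
\begin{itemize}
\item The \emph{count index} maps $q\in R_i^j$ to $|\Ext^i_j(q)|$.
\item The \emph{resolver index} maps $(q,k)$ to the $k$th element of
$\Ext^i_j(q)$, for $1\le k\le|\Ext^i_j(q)|$.
\item The \emph{membership index} contains the tuples $(q,e)$ of $R_i^{j+1}$.
\end{itemize}
Each has at most $|R_i|$ entries, so there are at most $3m\IN$ entries in all.
Keys are tagged with the name of their index, and an entry is stored at the
home of its key.

In a \emph{lookup step}, each worker has at most $B'$ keys. It sends each
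distinct key once to its home and gets the answer back. This takes $O(1)$
rounds.

\subsection{Dataflow Primitive}
\label{sec:primitive}

Every worker has a queue of tickets for every level. Tickets are stored and
sent as nonempty \emph{ranges}: the single tuple $(p,i(p),k_1,k_2)$ stands for
$(p,k_1),\dots,(p,k_2)$. The \emph{length} of a queue is its number of tickets.
In a \emph{batch} of level $j$, each worker applies four operators.
\begin{itemize}
\item \texttt{Extension-Resolve}. Remove the first $B'$ tickets from the
level-$j$ queue, or all of them if there are fewer. Turn them into candidates
$(p,e)$ by one lookup step in the resolver indices.
\item \texttt{Intersect}. Keep the candidates that lie in $P_{j+1}$, using at
most $n$ lookup steps in the membership indices. If $j+1=m$, output them and
end the batch.
\item \texttt{Count}. For each survivor $p'$, find $c(p')$ and $i(p')$ by at
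most $n$ lookup steps in the count indices. The worker now has at most $B'$
ranges $(p',i(p'),1,c(p'))$.
\item \texttt{Balance}. If these ranges contain $N$ tickets, send each of the
$w$ workers a share of $\lfloor N/w\rfloor$ or $\lceil N/w\rceil$ of them, as
ranges, for its level-$(j+1)$ queue.
\end{itemize}
Workers keep their tickets and candidates in order, and append incoming ranges
in order of sender. To start, worker $1$ applies \texttt{Count} and
\texttt{Balance} to the empty prefix. A level is \emph{full} if all $w$ of its
queues have length at least $B'$. The next batch is run at the largest full
level.

\subsection{Balancing and Scheduling: BiGJoin-S}
\label{sec:choices}

We make the three remaining choices as follows.
\begin{itemize}
\item \textbf{Sizes of shares.} For each level, a sender gives its rounded-up
shares to the workers in cyclic order, resuming where it last stopped.
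\item \textbf{Contents of shares.} Put $d=\lfloor N/w\rfloor$ and
$s=\lceil B'/w\rceil$. Call a range \emph{short} if it has at most $d/s$
tickets, and \emph{long} otherwise. First hand out the short ranges whole, in
order, at most $s$ to each share. This is possible since $ws\ge B'$, and it
puts at most $d$ tickets in any share. Then lay the long ranges end to end, and
cut them into consecutive intervals that complete the shares.
\item \textbf{No full level.} If no level is full, run a batch at the smallest
nonempty level, and call that batch \emph{partial}. If all levels are empty,
stop.
\end{itemize}

To see why short ranges are handled first, suppose that every sender has $B'-1$
ranges of one ticket, followed by one range of $(w-1)(B'-1)$ tickets. Simply
cutting each list from left to right would send $w(B'-1)$ ranges to the first
worker.

The following theorem is proved in Appendix~\ref{app:main}. Since
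$\log(2w)\le w$, its hypothesis follows from that
of~\cite[Theorem 3.4]{amsj}.

\begin{theorem}
\label{thm:main}
Let $B=wB'$, where $B'/w\ge\max\{\log(2w),\log(\IN\cdot\MO)\}$. In the model of
Section~\ref{sec:model}, BiGJoin-S with the choices above outputs every tuple
of $Q$ exactly once. Its costs are as follows, with absolute constants.
\begin{enumerate}
\item[(a)] It always uses $O(mn\MO)$ cumulative computation and communication,
and $O(m\IN+mB)$ cumulative memory.
\item[(b)] It always ends within $O(mn\lceil\MO/B\rceil)$ rounds.
\item[(c)] With probability at least $1-11m/\IN^2$, every worker in every round
performs $O(B')$ computation and communication and has load $O(m\IN/w+mB')$.
\end{enumerate}
In particular, for a fixed query, (c) holds with probability $1-O(1/\IN)$, and
the load is the optimal $O(\IN/w)$ if $B'\le\IN/w$.
\end{theorem}

\subsection{Joins on Dynamic Relations: Delta-GJ}

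Suppose that an update adds new tuples $\Delta R_i$ to each $R_i$, giving
$R_i'$. The serial algorithm Delta-GJ~\cite[Section 3.3]{amsj} finds the new
outputs by evaluating, for each $i$,
\[
R_1'\bowtie\dots\bowtie R_{i-1}'\bowtie\Delta R_i\bowtie
R_{i+1}\bowtie\dots\bowtie R_n .
\]
For the $i$th query it runs Generic Join with a fixed attribute order that
begins with the attributes of $R_i$, starting from the tuples of $\Delta R_i$.
Appendix~\ref{app:delta} proves the following bound.

\begin{theorem}
\label{thm:delta}
Over any sequence of insertion-only updates to initially empty relations,
Delta-GJ takes total time $O(mn^2\MO+mn\IN)$, including index maintenance. Here
$\MO$ and $\IN$ refer to the final relations. If these have equal sizes, as in
a subgraph query, the time is $O(mn^2\MO)$.
\end{theorem}

Theorem 3.2 of~\cite{amsj} has no term in $\IN$. For unequal sizes such a term
is needed just to read the updates: the query $R_1(a)\bowtie R_2(a)$ with
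$|R_1|=1$ has $\MO=1$, however large $R_2$ is.

\section{Related Work}

\textbf{\emph{Serial Join Algorithms.}}
Lemma~\ref{lem:tickets} is Veldhuizen's renumbering argument~\cite{lftj},
applied to the resolver index. Capelli, Irwin and Salvati~\cite{cis} also prove
worst-case optimality by comparison with another instance, for an algorithm
that branches on bits and loses logarithmic factors. Abo Khamis et
al.~\cite{akos} prove an insertion-only bound of the form ``input size plus AGM
bound'', as in Theorem~\ref{thm:delta}.

\smallskip\noindent
\textbf{\emph{Distributed Join Algorithms.}}
Much of the work in this model fixes a constant number of rounds and minimizes
the load; see~\cite{kbs} and the recent $\kappa$-Join~\cite{ffk}. BiGJoin-S
instead accepts many rounds in exchange for linear load.

\smallskip\noindent
\textbf{\emph{Scheduling and Load Balancing.}}
The indices, the operators, the removal of duplicate lookups and the preference
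for the largest level all come from~\cite{amsj}. Counting full and partial
steps separately is the classical analysis of greedy
schedules~\cite{graham,brent}. Completing equal shares with pieces of large
items is in the spirit of Walker's alias method~\cite{walker};
Damaschke~\cite{damaschke} studies equal division with few pieces per share.
Lemma~\ref{lem:hash} is the standard exponential-moment method~\cite{hoeffding}.
Our contribution is to complete the algorithm so that these elementary
arguments give its whole analysis.

\section{Future Work}

We leave two questions open. The first is whether the same costs can be
achieved with $B'$ much smaller than $w$, where one popular key can already
attract too many requests. The second is whether they can be achieved with an
explicit deterministic placement of the indices, which is the only random part
of the algorithm.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
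\label{app:main}

The hypothesis implies $B'\ge w$, and this is all that the four lemmas use.

\begin{lemma}
\label{lem:tickets}
Every level has at most $\MO$ tickets.
\end{lemma}

\begin{proof}
Fix $j$. For $i\in I_j$, let $S_i$ be the set of keys $(q,k)$ of the resolver
index for $i$ and $j$, with $k$ read as a value of $a_{j+1}$. For $i\notin I_j$,
let $S_i=R_i^j$. In both cases $|S_i|=|R_i^{j+1}|\le|R_i|$. A ticket $(p,k)$,
read as a tuple over $a_1,\dots,a_{j+1}$, projects into every $S_i$, because
$p\in P_j$ and $k\le|\Ext^i_j(p)|$ for all $i\in I_j$. Giving all later
attributes the value $0$ therefore turns $S_1,\dots,S_n$ into an instance of
$Q$ with at least $|T_j|$ outputs.
\end{proof}

\begin{lemma}
\label{lem:balance}
In \texttt{Balance}, every worker sends at most $5B'$ ranges and receives at
most $5B'$ ranges.
\end{lemma}

\begin{proof}
A share has at most $d+1$ tickets. An interval meeting $s+2$ long ranges would
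contain $s$ of them whole and at least two further tickets, hence more than
$d+2$ tickets. So a share consists of at most $s$ short ranges and at most
$s+1$ pieces of long ones. Each worker sends $w$ shares and receives $w$
shares, and $w(2s+1)\le2B'+3w\le5B'$.
\end{proof}

\begin{lemma}
\label{lem:queues}
Level $j$ has at most $|T_j|/B+2$ batches, and no queue ever holds more than
$7B'$ ranges.
\end{lemma}

\begin{proof}
By the cyclic rule, the total numbers of level-$j$ tickets that one sender has
given to any two workers differ by at most $1$. A batch that is not partial
removes exactly $B'$ tickets from each queue of its level. So, until the first
partial batch of level $j$, its queue lengths differ by at most $w\le B'$.
During this period,
\begin{equation}
\text{if level $j$ is not full, each of its queues has length less than $2B'$.}
\tag{$*$}
\end{equation}

When the first partial batch of level $j$ starts, all smaller levels are empty,
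so level $j$ never receives another ticket. By $(*)$, this batch and at most
one more empty the level. Every earlier batch of the level removed $B$ tickets.
This gives the first claim.

Level $0$ receives ranges only once. A level $j\ge1$ receives them only in a
batch of level $j-1$. At that moment level $j$ has had no partial batch, and it
is not full, or level $j-1$ would not have been chosen. By $(*)$, each of its
queues has fewer than $2B'$ ranges, and by Lemma~\ref{lem:balance} at most
$5B'$ are added. Removing tickets from the front never adds a range.
\end{proof}

\begin{lemma}
\label{lem:hash}
Give finitely many keys $x$ fixed weights $z_x\in[0,w]$ with sum at most $Z$.
Let $X$ be the total weight of the keys whose home is a given worker. Then
\[
\Pr[X\ge2Z/w+4B']\le2^{-4B'/w}.
\]
\end{lemma}

\begin{proof}
The homes are independent, and $2^y\le1+y$ for $0\le y\le1$. Hence
\[
\mathbb E\,2^{X/w}
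=\prod_x\Bigl(1+\frac{2^{z_x/w}-1}{w}\Bigr)
\le\prod_x\Bigl(1+\frac{z_x}{w^2}\Bigr)
\le e^{Z/w^2}\le2^{2Z/w^2}.
\]
Apply Markov's inequality to $2^{X/w}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.}
Each member of $P_{j+1}$ is found by exactly one ticket of $T_j$, and
\texttt{Balance} neither loses nor repeats tickets. Every batch removes a
ticket, and the algorithm stops only when none remain. By induction on $j$,
each ticket is processed once and each tuple of $P_m$ is output once.

\emph{Coordination.}
Worker $1$ runs the schedule. It starts a batch by notifying the owners of the
nonempty queues of the level. Afterwards, the workers whose queues changed
report the new lengths. A batch of level $j$ changes only levels $j$ and $j+1$,
so ordered lists of the full and of the nonempty levels can be maintained in
constant time per report. All this costs $O(1)$ per ticket and $O(w)$ per
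round, and needs $O(mw)$ memory. As $w\le B'$, it fits within the claimed
bounds.

\emph{(a) and (b).}
A ticket costs $O(n)$ to resolve, intersect and count. The cost of
\texttt{Balance} is linear in the number of ranges sent, since empty shares are
skipped, so it is $O(1)$ per new ticket. By Lemma~\ref{lem:tickets}, the total
is $O(mn\MO)$. The memory holds at most $3m\IN$ index entries, at most $7mB$
queued ranges by Lemma~\ref{lem:queues}, and $O(B)$ items of the current batch.
By Lemmas~\ref{lem:tickets} and~\ref{lem:queues}, there are at most
$m(\MO/B+2)$ batches, each of $O(n)$ rounds.

\emph{(c).}
The hash function decides where a lookup is answered, but not what the answer
is. So the queues, the sequence of batches and the keys requested in each
lookup step are determined by the input alone. We may therefore apply
Lemma~\ref{lem:hash} in two ways.
\begin{itemize}
\item For a lookup step, weight each key by the number of workers requesting
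it. With $Z=B$, the lemma bounds the requests to a worker by $6B'$.
\item For storage, give each index entry weight $1$. With $Z=3m\IN$, the lemma
bounds the entries at a worker by $6m\IN/w+4B'$.
\end{itemize}
There are at most $3m\MO$ batches, each with at most $3n$ lookup steps, and at
most $n$ lookup steps at the start. Together with storage, this makes at most
$11mn\MO$ applications per worker. The hypothesis gives
$2^{4B'/w}\ge w(\IN\cdot\MO)^3$. So the probability that any of the bounds
fails is at most
\[
\frac{11\,w\,mn\MO}{w(\IN\cdot\MO)^3}
\le\frac{11mn}{\IN^3}\le\frac{11m}{\IN^2}.
\]
Suppose that none fails. In any round, a worker then handles at most $B'$
tickets or candidates of its own, answers at most $6B'$ requests, and sends and
receives at most $5B'$ ranges each. This is $O(B')$ computation and
communication. It also stores $O(m\IN/w+B')$ index entries and at most $7mB'$
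queued ranges, so its load is $O(m\IN/w+mB')$.
\end{proof}

\section{Proof of Theorem~\ref{thm:delta}}
\label{app:delta}

An inserted tuple costs $O(mn)$ to enter in the indices of the $n$ attribute
orders and to test as a starting prefix. All other work is $O(n)$ per ticket.

Fix $i$, its attribute order, and a level at or beyond the arity of $R_i$. Each
evaluation of the $i$th query uses subsets of the final relations. Prefix sets
and extension sets only grow with the relations, so each ticket $(p,k)$ of that
evaluation is also a ticket of the final instance. The prefix $p$ begins with a
tuple of $\Delta R_i$, which is new in only one update. Hence different updates
use disjoint sets of tickets. By Lemma~\ref{lem:tickets}, together they use at
most $\MO$. Summing over the $n$ queries and at most $m$ levels gives
$O(mn^2\MO+mn\IN)$.

If all final relations have size $t$, consider the instance in which each
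relation consists of the tuples $(v,\dots,v)$ for $1\le v\le t$. It has at
least $t$ outputs. So $\IN\le n\MO$, and the first term absorbs the second.
\qed

\end{document}
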